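# Smooth Birkhoff Decompositions Need Asymptotically Twice as Many Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Birkhoff extension of Nerem, Luo, Rafiey and Wang turns an objective on permutations into a continuous objective on doubly stochastic matrices, with a rounding guarantee. It averages the objective over at most $d+1$ permutations, where $d=(n-1)^2$, and is differentiable almost everywhere. We determine the cost of removing the word "almost". For $0\le k\le d-4n^{5/3}$, every continuous Birkhoff decomposition with at most $d+1+k$ terms is nondifferentiable on an interior set of Hausdorff dimension at least $d-k-1$. So is the extension it gives to almost every quadratic assignment objective. We construct decompositions that attain this bound, so in this range each additional permutation buys exactly one codimension. It follows that $(2+o(1))n^2$ terms are necessary for a decomposition to be differentiable throughout the interior, and sufficient for it to be infinitely differentiable there. We also give an explicit decomposition with $2d+2$ terms that is smooth on the interior and computable in $O(n^5)$ real operations. Finally, we prove the corresponding bounds for set functions, and show that every $d$-polytope has barycentric coordinates that are smooth on its interior and have at most $2d$ nonzero entries.

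## 1 Introduction

One way to apply gradient methods to a discrete objective is to write each fractional point as the mean of a distribution over feasible solutions, and then minimize the expected objective. Rounding is lossless, because some solution in the support is at least as good as the average. Each step requires one evaluation of the objective per solution in the support, so the support should be small.

Nerem, Luo, Rafiey and Wang [1] carry this out for permutations. Their extension covers problems such as the quadratic assignment problem (QAP), and its support size matches Carathéodory's bound. However, it is piecewise linear, and its gradient can jump across hypersurfaces. Known smooth alternatives, such as the maximum entropy distribution, give positive weight to all $n!$ permutations. This leaves open how many permutations are needed to remove the jumps, and what can be gained with fewer.

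### 1.1 Our work

Let $\mathcal P_n$ be the set of $n\times n$ permutation matrices, with $n\ge 2$. Its convex hull $\mathcal D_n$ is the set of doubly stochastic matrices [2] and has dimension $d=(n-1)^2$. We study all continuous rules $\alpha$, fixed independently of the objective, that write
$$A=\sum_{P\in\mathcal P_n}\alpha_P(A)\,P,\qquad \alpha_P(A)\ge 0 .$$
Such a rule extends $f:\mathcal P_n\to\mathbb R$ to
$$F(A)=\sum_{P\in\mathcal P_n}\alpha_P(A)f(P).$$

**A lower bound for every decomposition.** Suppose at most $d+1+k$ coefficients are nonzero at each point, where $0\le k\le d-4n^{5/3}$. We show that the interior points of nondifferentiability form a set of dimension at least $d-k-1$ (Thm. 2.3). The rule need not be greedy, Lipschitz or efficiently computable. The same bound holds for the extension of almost every QAP instance.

**Matching decompositions.** For every $0\le k<d$, we construct a rule with $d+1+k$ terms that is smooth on the interior outside finitely many affine subspaces of dimension $d-k-1$ (Thm. 2.4). The lower bound is therefore exact throughout its range. The least number of terms that allows differentiability on the whole interior lies between $2d-4n^{5/3}$ and $2d+2-n$ (Cor. 2.5).

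**An efficient smooth extension.** We modify the greedy algorithm of [1] so that it leaves a small residual, which $d+1$ fixed permutations then absorb. The result has at most $2d+2$ terms and is smooth on the interior. It keeps the rounding guarantee and the $O(n^5)$ operation count, with exponentials and logarithms counted at unit cost (Thm. 2.7).

**Beyond permutations.** The factor of two also holds for set functions, where the baseline is the Lovász extension. For an arbitrary $d$-polytope, $2d$ terms suffice for smoothness on the interior (App. B).

Our **main contributions** are:

- The exact trade-off between support size and the dimension of the nondifferentiability set, for support sizes from $d+1$ to $2d+1-4n^{5/3}$.
- The asymptotic number of terms, $(2+o(1))n^2$, needed for differentiability on the interior of $\mathcal D_n$.
- An explicit smooth Birkhoff extension that attains this asymptotic number with polynomially many real operations.

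### 1.2 Related work

**Extensions with small support.** The model example is the Lovász extension [3]. Karalias et al. developed extensions of this kind as losses for neural combinatorial optimization [4, 5]. Recent variants use Frank–Wolfe iterations [6] or parallel oracle calls [7], and drop the requirement of an exact mean. Like [1], these works establish differentiability only almost everywhere.

**Barycentric coordinates.** Continuous coordinates on polytopes go back at least to Kalman [8]. Warren's coordinates [9] are smooth on the interior but use every vertex. The same is true of the rational distribution on matchings of Niazadeh, Paes Leme and Schneider [10]. Anisimov, Panozzo and Hormann [11] construct smooth, locally supported coordinates on planar polygons. We know of no earlier lower bound above $d+1$ for differentiable Birkhoff decompositions.

**Steinitz's theorem.** An interior point of a $d$-dimensional convex hull is interior to the hull of at most $2d$ of the generating points [12]. Theorem B.1 is a version in which the coefficients vary smoothly over the entire interior. The closest earlier results we know are the one-parameter Carathéodory and Steinitz theorems of Ghomi and Raffaelli [13, §4]. Gluing local decompositions by a partition of unity, as in our Lemma A.3, is a standard device that appears in Nash's work [14].

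**Widths.** Our lower bound follows a classical strategy from dimension theory: a ball cannot be mapped into a lower-dimensional set while moving every point only slightly [15]. Gournay [16] and Tsukamoto [17] use coordinate thresholding to bound such widths for $\ell_p$ balls. We combine thresholding with a spectral truncation that varies with the support. The key point is that this variation takes only $k$ continuous parameters.

## 2 Smooth Birkhoff Extension

This section states the bounds and describes the algorithm. All proofs are in App. A.

### 2.1 Preliminaries

Interiors and derivatives are taken within the affine hull, so the interior of $\mathcal D_n$ consists of its entrywise positive matrices. *Smooth* means $C^\infty$. We write $\mathcal H^p$ for $p$-dimensional Hausdorff measure, $\Delta(V)$ for the probability vectors on a finite set $V$, and $u_+=\max(u,0)$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise.

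**Definition 2.1.** Let $X$ be a polytope with vertex set $V$. A *decomposition* of $X$ is a continuous map $\alpha:X\to\Delta(V)$ such that $\sum_v\alpha_v(x)v=x$ for all $x$. It has *at most $K$ terms* if $|\operatorname{supp}\alpha(x)|\le K$ for all $x$. Its *singular set* is the set of interior points where it is not differentiable. The *extension* of $f:V\to\mathbb R$ is $F(x)=\sum_v\alpha_v(x)f(v)$.

A subset of $V$ *spans* if it has the same affine hull as $X$. The following observation links differentiability to support size.

**Lemma 2.2.** If $x$ is interior and $\operatorname{supp}\alpha(x)$ does not span, then there is an affine function $\ell$ such that the extension of $\ell^2$ is not differentiable at $x$. In particular, $x$ is singular.

For $n\times n$ matrices $D$ and $L$, the QAP objective is
$$f_{D,L}(P)=\sum_{i,j,a,b}D(i,j)\,L(a,b)\,P(i,a)\,P(j,b).$$

### 2.2 A lower bound for every Birkhoff decomposition

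By Lemma 2.2, a differentiable decomposition has at least $d+1$ terms at every interior point. We show that staying above this floor forces it to use nearly $2d$ terms somewhere.

**Theorem 2.3.** Let $k$ be an integer with $0\le k\le d-4n^{5/3}$, and let $\alpha$ be a decomposition of $\mathcal D_n$ with at most $d+1+k$ terms.

1. The set of interior points where $\alpha$ has at most $d$ terms has positive $\mathcal H^{d-k-1}$ measure. Hence so does the singular set.
2. For Lebesgue-almost every $(D,L)$, the extension of $f_{D,L}$ is nondifferentiable on an interior set of positive $\mathcal H^{d-k-1}$ measure.

The range of $k$ is nonempty for $n\ge70$.

To see the idea, suppose there are always between $d+1$ and $d+1+k$ terms. Divide the coefficients by the $(d+1)$-st largest and cap them at $1$. The resulting vector records the support continuously, yet at most $k$ of its entries are fractional. Given this vector, we approximate $A$ to entrywise error below $1/n$ using $O(n^{5/3})$ further continuous parameters. Brouwer's theorem then forces $k+O(n^{5/3})\ge d$. The full proof also tolerates a low-dimensional set of points with fewer terms.

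### 2.3 Decompositions that match the bound

**Theorem 2.4.** For every integer $0\le k<d$, there is a decomposition of $\mathcal D_n$ with at most $d+1+k$ terms that is smooth on the interior outside finitely many affine subspaces of dimension at most $d-k-1$. There is also a decomposition with at most $2d+2-n$ terms that is smooth on the entire interior.

**Corollary 2.5.** For integers $0\le k\le d-4n^{5/3}$, the least Hausdorff dimension of the singular set of a decomposition with at most $d+1+k$ terms is exactly $d-k-1$. Moreover, let $K_n$ be the least $K$ for which some decomposition with at most $K$ terms has empty singular set. Then
$$2d-4n^{5/3}<K_n\le 2d+2-n .$$

Differentiability on all of $\mathcal D_n$ is impossible, however many terms are allowed.

**Claim 2.6.** For $n\ge3$, no decomposition is differentiable relative to $\mathcal D_n$ at a permutation matrix.

### 2.4 An efficiently computable smooth extension

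Following [1], call a score matrix $S$ *identifying* if the scores $\langle S,P\rangle$, $P\in\mathcal P_n$, are distinct. We take $S$ to be an identifying integer matrix and list the permutations $P_1,\dots,P_{n!}$ by decreasing score. The decomposition of [1] goes through this list and subtracts as much of each permutation as it can.

If the minimum in that rule is simply replaced by a smooth minimum, entries are no longer exhausted and the bound on the support is lost. We therefore give each permutation a threshold that increases along the list. Whatever one step leaves in its smallest entry is then too small for any later step to use.

**Thresholds.** Put
$$\kappa(P)=\langle S,P_1-P\rangle,\qquad M=2n\|S\|_\infty+1.$$
The integers $\kappa(P_\ell)$ increase strictly with $\ell$ and lie in $[0,M-1]$. For a parameter $t\in[0,1]$ and a positive $A\in\mathcal D_n$, set
$$\varepsilon=\frac tn\Big(\sum_{i,j}\frac1{A(i,j)}\Big)^{-1},\qquad \delta=\frac{\varepsilon}{(d+1)M}.$$
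On the boundary of $\mathcal D_n$, set $\varepsilon=\delta=0$.

**A smooth minimum.** Let $q(u)=e^{-1/u}$ for $u>0$ and $q(u)=0$ otherwise. For $z\in\mathbb R^n$, define
$$u(z)=-\frac{\log\sum_i n^{-2z_i}}{2\log n},\qquad g(z)=u(z)\,\frac{q(u(z))}{q(u(z))+q(\frac12-u(z))}.$$
We have $\min z-\frac12\le u(z)\le\min z$. The fraction in $g$ lies in $[0,1]$, equals $0$ for $u\le 0$, and equals $1$ for $u\ge\frac12$. Thus $g$ is smooth and
$$(\min z-1)_+\le g(z)\le(\min z)_+.$$

Identify a permutation with its set of $n$ positions, and write $m(B,P)=\min_{e\in P}B(e)$. For $\delta>0$, put
$$G(B,P)=\delta\, g\big((B(e)/\delta-\kappa(P))_{e\in P}\big).$$
For $\delta=0$, put $G(B,P)=m(B,P)_+$. In both cases,
$$\big(m(B,P)-(\kappa(P)+1)\delta\big)_+\le G(B,P)\le\big(m(B,P)-\kappa(P)\delta\big)_+ .\tag{1}$$

**A fixed basis.** For distinct $i,j<n$, let $C_{ij}$ be the matrix of the cycle $i\to j\to n\to i$. Let $C_{ii}$ be the transposition of $i$ and $n$. Together with $I$, these are $d+1$ matrices. In any linear combination of them, the entries $(n,n)$, $(i,j)$ and $(n,i)$ determine the coefficients. They therefore form a basis of the $(d+1)$-dimensional space of matrices whose row and column sums all agree. Explicitly, with all indices below $n$,
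$$B=B(n,n)I+\sum_{i\ne j}B(i,j)C_{ij}+\sum_i\Big(B(n,i)-\sum_{j\ne i}B(i,j)\Big)C_{ii}.\tag{2}$$

> **Algorithm 1: Smooth Birkhoff decomposition**
>
> **Input:** $A\in\mathcal D_n$, an identifying integer matrix $S$, and $t$.
>
> 1. Set $B\leftarrow A-\varepsilon\sum_{i<n}C_{ii}$, $\ \mathcal E\leftarrow[n]^2$ and $\alpha\leftarrow0$.
> 2. While $\mathcal E$ contains a permutation:
>    - let $P$ be the highest-scoring permutation contained in $\mathcal E$;
>    - delete from $\mathcal E$ one position of $P$ at which $B$ is smallest;
>    - set $\alpha_P\leftarrow G(B,P)$ and $B\leftarrow B-\alpha_PP$.
> 3. Expand $B+\varepsilon\sum_{i<n}C_{ii}$ by (2), add its coefficients to $\alpha$, and return $\alpha$.

**Theorem 2.7.** For $t\in(0,1]$, Alg. 1 defines a decomposition of $\mathcal D_n$ with at most $2d+2$ terms that is smooth on the interior. It uses $O(n^5)$ real operations, counting arithmetic, comparisons, $\exp$ and $\log$ at unit cost.

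Let $F_{S,t}$ be the resulting extension. Let $\operatorname{round}(A)$ be a minimizer of $f$ over $\operatorname{supp}\alpha(A)$.

**Property 1 (Rounding).** We have $f(\operatorname{round}(A))\le F_{S,t}(A)$ and $\min F_{S,t}=\min f$. If $A$ is positive and $t>0$, then also $f(\operatorname{round}(A))\le f(P_1)$.

**Property 2 (Approximation).** As $t\to0$, the function $F_{S,t}$ converges uniformly to the $S$-induced Birkhoff extension of [1].

**Property 3 (Gradients).** For $t>0$ and every positive $A$, differentiating Alg. 1 with its list of permutations held fixed gives the exact gradient of $F_{S,t}$ at $A$.

## 3 Concluding remarks

Continuity of a Birkhoff decomposition costs nothing beyond Carathéodory's bound. Differentiability on the interior costs an asymptotic factor of two, and all higher derivatives are available within the same asymptotic budget.

Three questions remain. First, our bounds place $2d-K_n$ between $n-2$ and $4n^{5/3}$, and we do not know its order. Second, Thm. 2.4 is an existence result, and we give an efficient algorithm only for $2d+2$ terms. Third, Alg. 1 smooths at a very small scale, since necessarily $M\ge n!$. We claim no polynomial bound on its derivatives and no gain in practical optimization. The lower bound makes no assumption on the size of derivatives, so it also constrains any better-conditioned construction.

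## References

[1] R. R. Nerem, Z. Luo, A. Rafiey, Y. Wang. Differentiable extensions with rounding guarantees for combinatorial optimization over permutations. NeurIPS 2025. arXiv:2411.10707.

[2] G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Univ. Nac. Tucumán Rev. A* 5, 1946.

[3] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[4] N. Karalias, J. Robinson, A. Loukas, S. Jegelka. Neural set function extensions: learning with discrete functions in high dimensions. NeurIPS 2022.

[5] N. Karalias, A. Rafiey, Y. Xu, Z. Luo, B. Tahmasebi, C. Jiang, S. Jegelka. Geometric algorithms for neural combinatorial optimization with constraints. NeurIPS 2025. arXiv:2510.24039.

[6] A. Rafiey, Y. Xu, N. Karalias. Self-supervised combinatorial optimization with constraints via Frank–Wolfe. arXiv:2609.25728.

[7] A. Soleymani, Y. Xu, N. Karalias, A. Rafiey. Fast neural combinatorial optimization via parallel oracles. arXiv:2611.35767.

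[8] J. A. Kalman. Continuity and convexity of projections and barycentric coordinates in convex polyhedra. *Pacific J. Math.* 11, 1961.

[9] J. Warren. Barycentric coordinates for convex polytopes. *Adv. Comput. Math.* 6, 1996.

[10] R. Niazadeh, R. Paes Leme, J. Schneider. Combinatorial Bernoulli factories: matchings, flows and other polytopes. STOC 2021. arXiv:2011.03865.

[11] D. Anisimov, D. Panozzo, K. Hormann. Blended barycentric coordinates. *Comput. Aided Geom. Design*, 2017.

[12] E. Steinitz. Bedingt konvergente Reihen und konvexe Systeme. *J. Reine Angew. Math.* 146, 1916.

[13] M. Ghomi, M. Raffaelli. Deformations of curves with constant curvature. arXiv:2407.01729.

[14] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

[15] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[16] A. Gournay. Width of $\ell^p$ balls. *Houston J. Math.* 37, 2011.

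[17] M. Tsukamoto. Macroscopic dimension of the $\ell^p$-ball with respect to the $\ell^q$-norm. *J. Math. Kyoto Univ.* 48, 2008.

## A Deferred Proofs

### A.1 The lower bound

*Proof of Lemma 2.2.* Choose an affine function $\ell$ that vanishes on $\operatorname{supp}\alpha(x)$ but not on all of $V$. Let $c$ be the least nonzero value of $|\ell|$ on $V$, and let $F$ be the extension of $\ell^2$. Then $\ell(x)=F(x)=0$, and for every $y\in X$,
$$F(y)\ge c\sum_v\alpha_v(y)|\ell(v)|\ge c|\ell(y)|.$$
Take a line through $x$ on which $\ell$ is not constant. Along this line, $F$ grows at least linearly in both directions from $x$. So $F$ is not differentiable at $x$. ∎

We use Szpilrajn's theorem in the following form [15, Chs. V and VII]. If $Z$ is a compact metric space and $\mathcal H^p(Z)=0$ for an integer $p\ge1$, then $Z$ has covering dimension at most $p-1$. That is, $Z$ has finite covers by closed sets of arbitrarily small diameter in which each point belongs to at most $p$ sets.

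**Lemma A.1.** Let $Q$ be a compact metric space and let $\alpha:Q\to\Delta(V)$ be continuous. Let $Z\subseteq Q$ be closed, with $\mathcal H^p(Z)=0$ for an integer $p\ge1$. Then $\alpha$ can be uniformly approximated by continuous maps $\tilde\alpha:Q\to\Delta(V)$, each of which sends some open neighborhood of $Z$ into a finite union of simplices of dimension at most $p-1$.

*Proof.* The case $Z=\emptyset$ is trivial. Otherwise take a fine closed cover of $Z$ as above. By compactness, its sets have small open neighborhoods $O_i\subseteq Q$ such that no $p+1$ of them intersect.

Choose points $z_i\in O_i$ and a partition of unity $(\chi_i)$ on $O=\bigcup_i O_i$ subordinate to this cover. Let $\zeta:Q\to[0,1]$ be continuous, supported in $O$, and equal to $1$ near $Z$. Put
$$\tilde\alpha=\zeta\sum_i\chi_i\,\alpha(z_i)+(1-\zeta)\alpha .$$
Near $Z$, this is a convex combination of at most $p$ of the finitely many points $\alpha(z_i)$. By uniform continuity, it tends uniformly to $\alpha$ as the diameters of the $O_i$ tend to zero. ∎

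We prove the lower bound in a general form that also allows an error $\eta$ in the mean. Theorem 2.3 needs only $\eta=0$. For $a\in\mathbb R^V$, write $Ta=\sum_va_vv$.

**Theorem A.2.** Let $\mathcal L\subseteq\mathbb R^m$ be a linear subspace of dimension $d$. Let $R,r>0$ and $\eta\ge0$, and let $V\subset\mathcal L$ be finite with $\|v\|_2\le R$ for all $v\in V$. Let $k\ge0$ and $j\ge1$ be integers such that, with $K=d+1+k$,
$$j^3\ge KR^2/r^2\qquad\text{and}\qquad k+3j\le d+1.$$
Suppose $\alpha:\{x\in\mathcal L:\|x\|_\infty<r+\eta\}\to\Delta(V)$ is continuous and satisfies, for all $x$,
$$|\operatorname{supp}\alpha(x)|\le K,\qquad \|T\alpha(x)-x\|_\infty\le\eta .$$
Then $\{x:|\operatorname{supp}\alpha(x)|\le d\}$ has positive $\mathcal H^{d-k-1}$ measure.

*Proof.* Choose $0<\gamma<r'<r$ with $jr^2<(j+1)\gamma^2$. Put
$$Q=\{x\in\mathcal L:\|x\|_\infty\le r'+\eta\},\qquad Z=\{x\in Q:|\operatorname{supp}\alpha(x)|\le d\}.$$
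The set $Z$ is closed. Let $p=d-k-1\ge1$, and suppose for a contradiction that $\mathcal H^p(Z)=0$. We construct a continuous map $\phi:Q\to\mathcal L$ that moves points only slightly and whose image has volume zero.

**Step 1: recording the support.** For $x\in Q\setminus Z$, let $s(x)$ be the $(d+1)$-st largest entry of $\alpha(x)$. Then $0<s(x)\le 1/(d+1)\le1/j$. Define
$$w_v(x)=\min\{1,\alpha_v(x)/s(x)\}.$$
The map $w$ is continuous on $Q\setminus Z$. At least $d+1$ entries of $w(x)$ equal $1$, and at most $K$ are nonzero. Hence $\sum_vw_v(x)\le K$, and $w(x)$ lies in the union $W$ of the faces of $[0,1]^V$ of dimension at most $k$.

**Step 2: spectral truncation.** For $w\in[0,1]^V$, let $T_w$ be the matrix with columns $\sqrt{w_v}\,v$. Put
$$\Sigma_w=T_wT_w^{\mathsf T}=\sum_vw_v\,vv^{\mathsf T}.$$
Let $\lambda=KR^2/j$ and $\psi(u)=1-\lambda/\max(u,\lambda)$. Define $\Psi_w=\psi(\Sigma_w)$ by applying $\psi$ to the eigenvalues. The range of $\Psi_w$ lies in $\mathcal L$. We need three facts.

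(a) *The map $w\mapsto\Psi_w$ is Lipschitz.* For symmetric matrices $H,H'$ with orthonormal eigenvectors $y_i,y'_l$ and eigenvalues $\mu_i,\mu'_l$,
$$\|\psi(H)-\psi(H')\|_2^2=\sum_{i,l}\big(\psi(\mu_i)-\psi(\mu'_l)\big)^2\langle y_i,y'_l\rangle^2 .$$
Since $\psi$ is $(1/\lambda)$-Lipschitz, this is at most $\lambda^{-2}\|H-H'\|_2^2$.

(b) *The rank of $\Psi_{w(x)}$ is at most $j-1$.* Indeed, $\operatorname{tr}\Sigma_{w(x)}\le KR^2=j\lambda$, so fewer than $j$ eigenvalues exceed $\lambda$.

(c) *The operator norm of $(I-\Psi_w)T_w$ is at most $\sqrt\lambda$.* This holds because $u(1-\psi(u))^2\le\lambda$ for all $u\ge0$.

**Step 3: a small remainder.** Split $a\in\Delta(V)$ as $a=a^{\rm hi}+a^{\rm lo}$, where $a^{\rm lo}_v=\min(a_v,1/j)$. Then $a^{\rm hi}$ has at most $j-1$ nonzero entries. Define
$$E(a,w)=(I-\Psi_w)Ta^{\rm lo}\in\mathcal L .$$
By (a), $E$ is Lipschitz on $\Delta(V)\times[0,1]^V$.

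Fix $x\in Q\setminus Z$, and take $a=\alpha(x)$ and $w=w(x)$. Put $y_v=a_v^{\rm lo}/\sqrt{w_v}$ on the support of $a$ and $y_v=0$ elsewhere, so that $Ta^{\rm lo}=T_wy$.

- If $w_v=1$, then $y_v^2=(a_v^{\rm lo})^2\le a_v/j$.
- If $0<w_v<1$, then $y_v^2\le a_v^2/w_v=a_vs(x)\le a_v/j$.

Thus $\|y\|_2^2\le1/j$, and (c) gives
$$\|E(\alpha(x),w(x))\|_2^2\le\frac{KR^2}{j^2}\le jr^2<(j+1)\gamma^2 .$$

**Step 4: the map $\phi$.** Apply Lemma A.1. It gives $\tilde\alpha$, an open neighborhood $N$ of $Z$ in $Q$, and a finite union $Y$ of simplices of dimension at most $p-1$, with $\tilde\alpha(N)\subseteq Y$. By Step 3, we can take $\tilde\alpha$ close enough to $\alpha$ that
$$\|T\tilde\alpha(x)-T\alpha(x)\|_\infty\le\frac{r'-\gamma}2\quad\text{on }Q,\tag{3}$$
$$\|E(\tilde\alpha(x),w(x))\|_2^2<(j+1)\gamma^2\quad\text{on }Q\setminus Z.\tag{4}$$

Choose a continuous $\theta:Q\to[0,1]$ that equals $0$ on $Z$ and $1$ outside $N$. Let $\operatorname{pr}$ be Euclidean projection onto the polytope $\Gamma=\{z\in\mathcal L:\|z\|_\infty\le\gamma\}$. Define
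$$\phi(x)=T\tilde\alpha(x)-\theta(x)\operatorname{pr}\big(E(\tilde\alpha(x),w(x))\big),$$
where the second term is zero on $Z$. Since $\operatorname{pr}$ is bounded and $\theta$ vanishes on $Z$, the map $\phi$ is continuous on $Q$. By (3),
$$\|\phi(x)-x\|_\infty\le\eta+\gamma+\frac{r'-\gamma}2 .\tag{5}$$

**Step 5: the image has volume zero.** Recall that a locally Lipschitz image of a subset of $\mathbb R^{d-1}$ has zero $d$-dimensional volume.

The set $\phi(N)$ lies in the image of $Y\times W\times[0,1]$ under the Lipschitz map
$$(a,w,\theta)\mapsto Ta-\theta\operatorname{pr}(E(a,w)).$$
This domain is a finite union of polytopes of dimension at most $(p-1)+k+1=d-1$. So $\phi(N)$ has volume zero.

Now let $x\in Q\setminus N$, and write $a=\tilde\alpha(x)$, $w=w(x)$ and $E=E(a,w)$. Then
$$\phi(x)=Ta^{\rm hi}+\Psi_wTa^{\rm lo}+(E-\operatorname{pr}E).$$
The first summand is a linear combination of at most $j-1$ elements of $V$. By (b), the second is a linear combination of at most $j-1$ columns of $\Psi_w$.

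For the third summand, note that $\|\operatorname{pr}E\|_2\le\|E\|_2$, because $0\in\Gamma$. By (4), at most $j$ coordinates of $\operatorname{pr}E$ equal $\pm\gamma$. The vector $E-\operatorname{pr}E$ lies in the normal cone of $\Gamma$ at $\operatorname{pr}E$, taken within $\mathcal L$. It is therefore a linear combination of the orthogonal projections onto $\mathcal L$ of at most $j$ standard basis vectors.

There are finitely many choices of the three index sets and of the face of $W$ containing $w$. For each choice, the sum is a locally Lipschitz function of $w$ and the coefficients. The number of these parameters is at most
$$k+(j-1)+(j-1)+j\le d-1 .$$
So $\phi(Q\setminus N)$ also has volume zero.

**Step 6: the contradiction.** Let $z\in\mathcal L$ satisfy $\|z\|_\infty\le(r'-\gamma)/2$. By (5), the map $x\mapsto z+x-\phi(x)$ sends $Q$ into $Q$. By Brouwer's theorem it has a fixed point, at which $\phi(x)=z$. Hence $\phi(Q)$ contains a $d$-dimensional ball, contradicting Step 5. ∎

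*Proof of Thm. 2.3.* (1) Translate $\mathcal D_n$ so that the matrix with all entries $1/n$ becomes the origin. Then $\mathcal L$ is the space of matrices with zero row and column sums, and each vertex has squared norm $n-1$. The open $\ell_\infty$ ball of radius $1/n$ in $\mathcal L$ corresponds to positive doubly stochastic matrices.

Take $R^2=n$, $r=1/n$, $\eta=0$ and $j=\lceil(2n^5)^{1/3}\rceil$. Since $K\le2n^2$, we have $j^3\ge KR^2/r^2$. The hypothesis on $k$ forces $n>64$, so
$$3j-1\le3.78\,n^{5/3}+2\le4n^{5/3}\le d-k .$$
Now apply Thm. A.2 and Lemma 2.2.

(2) Let $p=d-k-1$. Let $\mathcal G$ be the set of objectives whose extensions are differentiable at $\mathcal H^p$-almost every interior point. This is a linear subspace of $\mathbb R^{\mathcal P_n}$.

Suppose $\mathcal G$ contained every monomial $P(i,a)P(j,b)$. There are finitely many, so outside a single $\mathcal H^p$-null set, the extensions of all their linear combinations would be differentiable. Every affine function on $\mathcal D_n$ is the restriction of a linear one, because the entries of each matrix sum to $n$. These combinations therefore include every objective $\ell^2$ from Lemma 2.2, which contradicts part (1).

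Hence some linear functional $\Lambda$ vanishes on $\mathcal G$ but not on all of the monomials. The bilinear form $(D,L)\mapsto\Lambda(f_{D,L})$ is then nonzero, so its zero set has Lebesgue measure zero. Outside that set, $f_{D,L}\notin\mathcal G$. ∎

### A.2 The matching construction

The next lemma is a converse to Lemma 2.2.

**Lemma A.3.** Let $\beta$ be a decomposition of a polytope $X$ of positive dimension. Let $U$ be the set of interior points where its support spans. There is a decomposition $\alpha$ that is smooth on $U$ and satisfies $\operatorname{supp}\alpha(x)\subseteq\operatorname{supp}\beta(x)$ for all $x$.

*Proof.* Positive coefficients stay positive nearby, so $U$ is open. Let $z\in U$. Since $\operatorname{supp}\beta(z)$ spans, there is an affine map $\beta^z$ from the affine hull of $X$ to vectors supported on $\operatorname{supp}\beta(z)$ such that
$$\beta^z(z)=\beta(z),\qquad\sum_v\beta^z_v(x)=1,\qquad T\beta^z(x)=x .$$
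For $x$ in a sufficiently small neighborhood $U_z\subseteq U$ of $z$, we have
$$\beta^z(x)\ge0,\qquad \operatorname{supp}\beta(z)\subseteq\operatorname{supp}\beta(x),\qquad \|\beta^z(x)-\beta(x)\|_2\le\operatorname{dist}(x,X\setminus U).$$

On $U$, define $\alpha$ by averaging the maps $\beta^z$ with a locally finite smooth partition of unity subordinate to $(U_z)$. Outside $U$, put $\alpha=\beta$. Averaging preserves nonnegativity, the linear constraints and the support inclusion. The distance bound gives continuity at the points of $X\setminus U$. ∎

**Lemma A.4.** Let $X$ be a $d$-polytope and let $0\le k<d$ be an integer. There is a decomposition with at most $d+1+k$ terms that is smooth near every interior point that is not an affine combination of $d-k$ or fewer vertices.

*Proof.* Scale $X$ to have Euclidean diameter $1$. Take a triangulation of $X$ using only its vertices. Its barycentric coordinates give a decomposition $\alpha^0$ with at most $d+1$ terms.

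Fix affinely independent vertices $b_0,\dots,b_d$, and define
$$Z_i=\big\{x\in X:\ b_i\notin\operatorname{aff}\big(\operatorname{supp}\alpha^0(x)\cup\{b_0,\dots,b_{i-1}\}\big)\big\}.$$
Each $Z_i$ is closed, because positive coefficients stay positive nearby. Adding $b_0,\dots,b_d$ to the support one at a time shows two things:

(i) The set $\operatorname{supp}\alpha^0(x)\cup\{b_i:x\in Z_i\}$ spans.

(ii) The point $x$ lies in exactly $d-\dim\operatorname{aff}\operatorname{supp}\alpha^0(x)$ of the sets $Z_i$.

Let $r_i(x)$ be the distance from $x$ to $Z_i$, with $r_i=1$ if $Z_i$ is empty. Let $s(x)$ be the $(k+1)$-st smallest of these numbers. Let $\rho(x)$ be the distance from $x$ to the boundary of $X$. Put
$$\nu_i=\frac{\rho\,(s-r_i)_+}{4(d+1)},\qquad\sigma=\sum_i\nu_i,\qquad y=\frac{x-\sum_i\nu_ib_i}{1-\sigma}.$$
These quantities are continuous in $x$, and at most $k$ of the $\nu_i$ are nonzero. Since $\sigma\le\rho s/4\le1/4$,
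$$\|y-x\|_2\le\frac\sigma{1-\sigma}\le\frac{\rho s}3 .$$
In particular, $y\in X$. Writing $\mathbf 1_b$ for the unit mass at $b$, we obtain a decomposition with at most $d+1+k$ terms:
$$\beta(x)=(1-\sigma)\,\alpha^0(y)+\sum_i\nu_i\mathbf 1_{b_i}.$$

Let $x$ be an interior point that is not an affine combination of $d-k$ or fewer vertices. By (ii), it lies in at most $k$ of the sets $Z_i$, so $s(x)>0$. Whenever $y\in Z_i$, we have
$$r_i(x)\le\|x-y\|_2<s(x),$$
and hence $\nu_i(x)>0$. By (i) applied at $y$, the support of $\beta(x)$ spans. Lemma A.3 completes the proof. ∎

*Proof of Thm. 2.4.* The first statement is Lemma A.4 for $X=\mathcal D_n$. For the second, take $k=d+1-n$. An affine combination of at most $d-k=n-1$ permutation matrices has a zero entry in every row. So no interior point is exceptional. ∎

*Proof of Cor. 2.5.* The dimension statement and the upper bound on $K_n$ follow from Thms. 2.3 and 2.4. If $d\ge4n^{5/3}$, apply Thm. 2.3 with $k=\lfloor d-4n^{5/3}\rfloor$ to get
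$$K_n>d+1+k>2d-4n^{5/3}.$$
Otherwise, Lemma 2.2 gives $K_n\ge d+1>2d-4n^{5/3}$. ∎

*Proof of Claim 2.6.* After relabeling columns, the permutation is $I$. If $C$ is a single cycle, then $I$ and $C$ are the only permutations within the support of $I+C$. Hence every decomposition satisfies
$$\alpha\big((1-u)I+uC\big)=(1-u)\mathbf 1_I+u\mathbf 1_C\qquad(0\le u\le1).$$
A derivative at $I$ would be a linear map sending $C-I$ to $\mathbf 1_C-\mathbf 1_I$.

The sum of $C-I$ over the three transpositions of $\{1,2,3\}$ equals its sum over the two 3-cycles on that set. The corresponding sums of $\mathbf 1_C-\mathbf 1_I$ differ, so no such linear map exists. ∎

### A.3 The algorithm

*Proof of Thm. 2.7.* Consider first the recursion over all permutations:
$$B_1=A-\varepsilon\sum_{i<n}C_{ii},\qquad a_\ell=G(B_\ell,P_\ell),\qquad B_{\ell+1}=B_\ell-a_\ell P_\ell\quad(1\le \ell\le n!).\tag{6}$$

**Regularity.** We have $0\le\varepsilon\le\frac1n\min_{i,j}A(i,j)$. Thus $\varepsilon$ and $\delta$ are continuous in $(A,t)\in\mathcal D_n\times[0,1]$. By (1), $G$ is jointly continuous in $(B,\delta)$, including at $\delta=0$. By induction, every $a_\ell$ and $B_\ell$ is continuous in $(A,t)$. For $t>0$ and positive $A$, we have $\delta>0$, so they are finite compositions of smooth functions of $A$.

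**Nonnegative residuals.** Every entry of $B_1$ is at least
$$\min_{i,j}A(i,j)-(n-1)\varepsilon\ge\varepsilon.$$
By (1) and induction, $0\le a_\ell\le m(B_\ell,P_\ell)$. So the residuals remain nonnegative and are entrywise nonincreasing.

**The algorithm computes (6).** Let $e$ be a position of $P_\ell$ at which $B_\ell$ is smallest. The lower bound in (1) gives
$$B_{\ell+1}(e)\le(\kappa(P_\ell)+1)\delta .\tag{7}$$
For $\ell'>\ell$, the right side is at most $\kappa(P_{\ell'})\delta$. By the upper bound in (1), every later permutation containing $e$ has coefficient zero.

We may therefore delete $e$ and skip all those permutations. The next permutation that is not skipped is the highest-scoring one that avoids the deleted positions. This is exactly the loop of Alg. 1.

**Number of iterations.** Each permutation chosen by the loop contains a position that no later chosen permutation contains. The chosen permutations are thus linearly independent, so there are at most $d+1$ of them. Each is found by a maximum-weight perfect matching computation in $O(n^3)$ operations. This gives $O(n^5)$ operations in total, and at most $2d+2$ terms after Step 3.

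**Validity.** The final residual $B$ is nonnegative, and its row and column sums have a common value $b$. By Birkhoff's theorem, it is a nonnegative combination of permutations with total weight $b$. When the loop ends, every permutation contains a deleted position. So (7) yields
$$b\le\sum_{e\text{ deleted}}B(e)\le(d+1)M\delta=\varepsilon .$$
In the expansion (2) of $B$, the coefficient of each $C_{ii}$ is at least $-b$, and all other coefficients are nonnegative. Hence $B+\varepsilon\sum_iC_{ii}$ has nonnegative coefficients.

The output satisfies $\sum_P\alpha_PP=A$ by construction, and comparing row sums gives $\sum_P\alpha_P=1$. Step 3 is linear in $(B,\varepsilon)$, so it preserves continuity and smoothness. ∎

*Proof of Property 1.* A minimum is at most a weighted average, which gives the rounding inequality. A vertex has only the trivial decomposition, so $F_{S,t}(P)=f(P)$ and the minima agree. If $A$ is positive and $t>0$, then $\kappa(P_1)=0$ and (1) give $a_1\ge\varepsilon-\delta>0$. Thus $P_1$ is in the support. ∎

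*Proof of Property 2.* At $t=0$, recursion (6) is the one that defines the decomposition in [1], and the final residual is zero. The coefficients are jointly continuous on the compact set $\mathcal D_n\times[0,1]$, so the convergence is uniform. ∎

*Proof of Property 3.* Suppose $P_\ell$ is skipped at the positive matrix $A$. Then $a_\ell$ is a nonnegative smooth function that vanishes at $A$, so its gradient also vanishes there. By induction along (6), omitting the skipped steps changes neither the value nor the first derivative at $A$ of any later quantity. ∎

## B Other Polytopes and Inexact Means

In this appendix, $d$ denotes the dimension of the polytope under discussion.

**Theorem B.1 (Smooth Steinitz theorem).** Every polytope of dimension $d\ge1$ has a decomposition with at most $2d$ terms that is smooth on its interior. The number $2d$ cannot be lowered in general.

*Proof.* Apply Lemma A.4 with $k=d-1$. No vertex is interior, so there are no exceptional points.

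Sharpness follows from the classical extremal example for Steinitz's theorem, the cross-polytope $\operatorname{conv}\{\pm e_1,\dots,\pm e_d\}$. At the origin, $e_i$ and $-e_i$ have equal coefficients. By Lemma 2.2, differentiability requires the support to span, so it contains all $2d$ vertices. ∎

For set functions, the polytope is the cube, and the Lovász extension uses $d+1$ terms.

**Theorem B.2 (Set functions).** Let $k$ be an integer with $0\le k\le d-4d^{2/3}$. Among decompositions of $[0,1]^d$ with at most $d+1+k$ terms, the least Hausdorff dimension of the singular set is exactly $d-k-1$. Consequently, the least number of terms that allows differentiability on $(0,1)^d$ is $2d-O(d^{2/3})$.

*Proof.* Rescale the cube to $[-1,1]^d$. Take $R^2=d$, $r=1$, $\eta=0$ and $j=\lceil(2d^2)^{1/3}\rceil$. The hypothesis gives $K\le2d$ and $d\ge64$. Hence $j^3\ge KR^2/r^2$ and
$$3j-1\le3.78\,d^{2/3}+2\le4d^{2/3}\le d-k.$$
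Theorem A.2 and Lemma 2.2 give the lower bounds. Lemma A.4 and Thm. B.1 give the upper bounds. ∎

Finally, one might hope to save terms by allowing a small error in the mean. A differentiable rule that does so must lose first-order information somewhere.

**Theorem B.3 (Inexact means).** Let $d=(n-1)^2$, and let $k$ be an integer with $0\le k\le d-7n^{5/3}$. Let $\alpha$ be a differentiable map from the interior of $\mathcal D_n$ to $\Delta(\mathcal P_n)$ with at most $d+1+k$ nonzero entries at each point. Suppose that, for every interior $A$,
$$\Big\|\sum_P\alpha_P(A)P-A\Big\|_\infty\le\frac1{2n}.$$
Then there are an interior point and a nonzero tangent direction along which $\sum_P\alpha_Pf(P)$ has derivative zero for every objective $f$.

*Proof.* Translate as in the proof of Thm. 2.3. Take $R^2=n$, $r=\eta=1/(2n)$ and $j=\lceil2n^{5/3}\rceil$. Then $j^3\ge8n^5\ge KR^2/r^2$ and $3j-1\le7n^{5/3}\le d-k$. Theorem A.2 gives an interior point with at most $d$ positive coefficients.

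At that point the zero coefficients are at a minimum, so their derivatives vanish. The derivatives of the remaining coefficients sum to zero. The derivative of $\alpha$ therefore has rank at most $d-1$, and any nonzero vector in its kernel is a direction as required. ∎
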